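# Limits to the estimation of a planar Gaussian Markov field from a window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian Markov random field (GMRF) on $\mathbb Z^2$, whose neighborhood is a disc of known radius $r$, is observed $n$ times on a $p_1\times p_2$ window. No bound is imposed on its spectrum. We ask how far the guarantees for neighborhood selection can be carried from the torus to this setting.

For $r\ge14$ and $p_1,p_2>r$, every estimator has a worst-case Kullback–Leibler risk per node of order at least $r^3(p_1p_2)^{-1}n^{-6/r}$. If $p_1,p_2\ge 2r+1$ and $n$ exceeds a multiple of $r^2$, a modified conditional least-squares estimator attains the order $r\,n^{-1/(4r)}$. On such a window the minimax exponent is therefore of order $1/r$, whereas the rate $1/n$ is attained on a torus. For $r\ge6$, no estimator that returns a GMRF of bounded radius is uniformly consistent for this loss, whatever $n$ and the window. Finally, if $r$ is large and $r<p_1,p_2\le1.3\,r$, the field is identifiable, but the worst-case kriging loss, relative to the conditional variance, is exponentially large in $r$ for every $n$. The examples are built from nonnegative polynomials that are not sums of squares.

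**Key-words:** Gaussian Markov random field, edge effect, minimax lower bound, neighborhood selection, sums of squares.

## 1 Introduction

Consider $n$ independent copies of a centered stationary Gaussian field on $\mathbb Z^2$, each observed on a rectangle $\Lambda$ of size $p_1\times p_2$. The goal is to recover the distribution of the field. Verzelen [Ver09] proposes to fit GMRFs with disc-shaped neighborhoods by conditional least squares (CLS), and to choose the radius by penalization.

When $\Lambda$ is a torus, a version of this procedure satisfies an oracle inequality [Ver10, Ver09]. The inequality concerns the kriging loss, that is, the error in predicting one node from all the others, and it involves the largest eigenvalue of the covariance. For a window of the plane, Section 5 of [Ver09] discards the nodes whose neighborhood is not fully observed. No risk bound is proved there. Instead, the absence of phase transition for planar GMRFs is offered as a reason to expect the same behavior as on the torus.

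Two improvements suggest themselves. One would like a guarantee on the distribution of the field, valid for all GMRFs with a given neighborhood. One would also like to avoid discarding the border, since a window of side $r+1$ identifies a GMRF of integer radius $r$, while CLS needs side $2r+1$.

Earlier work gives grounds for optimism. For a fixed regular field, the edge effect is a bias that can be corrected or tapered away (Guyon [Guy82], Dahlhaus and Künsch [DK87]). The likelihood of a window can be computed efficiently [GI15]. When every node of a Gaussian graphical model is observed, its graph can be learned without any bound on the condition number [MVL20, KKMM20].

We show that both improvements meet an obstruction, even when the true neighborhood is known.

- For $r\ge14$, on any fixed window with sides at least $2r+1$, the minimax Kullback–Leibler risk per node decays as $n^{-\Theta(1/r)}$. If the sides are also of order $r$, accuracy $\varepsilon\le1$ takes $(r/\varepsilon)^{\Theta(r)}$ replications as $r$ grows.
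- For $r\ge6$, any procedure that selects a radius $\widehat r\ge r$ from a finite collection has a worst-case loss of order at least $r^3/\widehat r^{\,2}$, whatever $n$, $p_1$ and $p_2$.
- For the kriging loss, the side $2r+1$ cannot be reduced below $3r/\sqrt5-O(1)$ without losing uniform consistency.

To our knowledge, these are the first lower bounds of this kind. The closest earlier results are deterministic. Rudin [Rud63] deduced from Hilbert's nonnegative polynomials that are not sums of squares that a covariance on a planar window need not extend to the plane. Scheiderer [Sch05] proved that in dimension two there are no degree bounds for representations as sums of squares. In maximum entropy spectral estimation, a singular measure is known to appear on the zeros of the inverse spectral density [LM82, RKL16].

Our examples borrow the polynomials of Robinson and Reznick [Rez07], the composition with Chebyshev polynomials of Choi, Lam and Reznick [CLR80], and the familiar device of shrinking such a polynomial towards a point. The main estimate is a Schwarz lemma of the type used in transcendence theory [Wal79]. The new point is that these polynomials hide a whole region of the spectrum from the window.

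Section 2 describes the model and two cases in which there is no obstruction. The three results above are stated in Sections 3, 4 and 5, and discussed in Section 6. All proofs are in Section 7.

We use the following notation. The letters $L,L_1,\dots$ and $c,c_0$ denote positive universal constants, and $L$ and $c$ may change from line to line. An integral with no stated measure is taken over $\mathbb T^2=[-\pi,\pi)^2$ with respect to the uniform probability. The Euclidean norm is $|\cdot|$.

## 2 Markov fields observed on a window

### 2.1 GMRFs on the plane

For $r\ge1$, let $m=\{k\in\mathbb Z^2:0<|k|\le r\}$ and $d=\mathrm{Card}(m)/2$. Let $V_r$ be the space of real even trigonometric polynomials with frequencies in $m\cup\{0\}$, and $\mathcal F_r$ the set of its strictly positive elements.

A GMRF with neighborhood $m$, coefficients $\theta$ and conditional variance $\sigma^2$ has spectral density $1/f$, where
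$$f=g/\sigma^2\in\mathcal F_r,\qquad g(\omega)=1-\sum_{k\in m}\theta[k]e^{ik\cdot\omega}.$$
This is the parameter set $\Theta_m^{+,\infty}$ of [Ver09]. We write $\mathbb P_f$ for the law of $n$ independent copies observed on $\Lambda=\{0,\dots,p_1-1\}\times\{0,\dots,p_2-1\}$.

A *filter* is an element of the complex span $\mathcal A$ of the functions $e^{ik\cdot\omega}$, $k\in\Lambda$. The covariance matrix of the window is the matrix of the Hermitian form
$$Q_f(a)=\int|a|^2/f,\qquad a\in\mathcal A .$$
If $p_1,p_2>r$, the model is identifiable. Indeed, $Q_f=Q_{f'}$ then gives $0=\int(f'-f)(1/f-1/f')=\int(f-f')^2/(ff')$.

### 2.2 Loss functions

Let $\widehat\theta$ be a summable family with $\widehat\theta[0]=0$, and set $\widehat g=1-\sum_k\widehat\theta[k]e^{ik\cdot\omega}$. The *kriging loss* is the excess error in predicting a node from the rest of the plane:
$$l(\widehat\theta,\theta)=\sigma^2\int|\widehat g-g|^2/g .$$
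To assess the whole distribution we use the *Kullback–Leibler loss*
$$\mathcal K(f,\widehat f)=\frac12\int\phi(\widehat f/f),\qquad \phi(u)=u-1-\log u,\quad\phi(0)=\infty .$$
It is defined for every measurable $\widehat f\ge0$. When $\widehat f$ is even, positive and continuous, it is the limiting Kullback–Leibler divergence per node between the two fields.

### 2.3 Two favorable cases

Let $\mathcal S_r$ be the set of $f\in\mathcal F_r$ that are finite sums $\sum_j|a_j|^2$ with $a_j\in\mathcal A$.

**Proposition 2.1.** *Assume $n\ge L\,p_1p_2$.*

1. *There is an estimator with values in $\mathcal S_r$ such that, for every $f\in\mathcal S_r$, $\mathcal K(f,\widehat f)\le L\sqrt{p_1p_2/n}$ with probability at least $0.9$.*
2. *If $\Lambda$ is a torus, there is an estimator with values in $\mathcal F_r$ such that, for every $f\in\mathcal F_r$, the Kullback–Leibler divergence per node is at most $L\,p_1p_2/n$ with probability at least $0.9$.*

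When $p_1,p_2>r$, the class $\mathcal S_r$ contains the one-dimensional autoregressions, by the Fejér–Riesz theorem. It also contains the fields with $\sum_k|\theta[k]|<1$, since $1\pm\cos(k\cdot\omega)=|1\pm e^{ik\cdot\omega}|^2/2$. The bounds are crude, but they show that poor conditioning alone does not cause the slow rates below.

## 3 Minimax rate for the distribution

**Theorem 3.1.** *Let $r\ge14$, $p_1,p_2>r$ and $n\ge1$. Every estimator $\widehat f$ satisfies*
$$\sup_{f\in\mathcal F_r}\mathbb P_f\Big[\mathcal K(f,\widehat f)\ge c\,\frac{r^3}{p_1p_2}\,n^{-1/(2\lfloor r/7\rfloor)}\Big]\ge\frac13 .$$

The estimator is arbitrary and need not be a GMRF. The proof also applies to the reversed loss $\mathcal K(\widehat f,f)$.

The idea is as follows. Near a nondegenerate zero of $f$, the integral of $1/f$ diverges. A nearby GMRF thus has almost a spectral line there, and only the filters that vanish at all such zeros see the rest of the spectrum. A polynomial of degree $6s$ can be nonnegative and have a zero set that lies on no curve of degree less than $4s$. If these zeros are packed near the origin, the squared modulus of every useful filter vanishes there to order about $8s$, while $1/f$ blows up to order $6s$ only. This leaves room to modify $f$ near the origin without being detected.

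An exponent of order $1/r$ can be reached by correcting CLS. Assume $p_1,p_2\ge2r+1$ and fix a node $z$ with $z+m\subset\Lambda$. Regress the observations $\mathbf X_i[z]$, $1\le i\le n$, on the $d$ covariates $\mathbf X_i[z+k]+\mathbf X_i[z-k]$. Let $\widehat g$ be the least-squares fit under the constraint $\widehat g\ge0$. This is the estimator of [Ver09, Sect. 5] computed on the sublattice $\{z\}$. Let $\widehat\sigma^2$ be the residual sum of squares of the unconstrained fit, divided by $n-d-2$. Set
$$\widetilde f=\frac1{\widehat\sigma^2}\,\frac{\widehat g^{\,2}}{\widehat g+\tau}+\frac1{\sum_i\mathbf X_i[z]^2},\qquad\tau=d^2\,n^{-3r/(3r+1)} .$$

**Theorem 3.2.** *Let $r\ge1$, $p_1,p_2\ge2r+1$ and $n\ge2d+4$. Then*
$$\sup_{f\in\mathcal F_r}\mathbb E_f\,\mathcal K(f,\widetilde f)\le L\,r\,n^{-1/(3r+1)} .$$

In particular, if $r\ge14$, $2r+1\le p_1,p_2\le Kr$ and $n\ge2d+4$, then
$$\frac{c}{K^2}\,r\,n^{-6/r}\ \le\ \inf_{\widehat f}\sup_{f\in\mathcal F_r}\mathbb E_f\,\mathcal K(f,\widehat f)\ \le\ L\,r\,n^{-1/(4r)} .$$
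For fixed $K$, both the prefactor and the exponent are sharp up to constant factors. The model has $O(r^2)$ parameters, yet $e^{r}$ replications leave the risk of order $r$.

## 4 Consequences for neighborhood selection

The estimator $\widetilde f$ is in general not a trigonometric polynomial. This cannot be avoided.

**Theorem 4.1.** *Let $6\le r\le\bar r<\infty$, and let $n,p_1,p_2\ge1$ be arbitrary. Let $\widehat f$ be an estimator whose values are nonnegative elements of $V_{\bar r}$, and let $\widehat r$ be the smallest number $r'\ge r$ such that $\widehat f\in V_{r'}$. Then*
$$\sup_{f\in\mathcal F_r}\mathbb P_f\Big[\mathcal K(f,\widehat f)\ge c\,\frac{r^3}{\widehat r^{\,2}}\Big]=1 .$$

The constant does not depend on $\bar r$, $n$ or the window. We point out two consequences.

- Algorithm 5.1 of [Ver09], completed by any estimator of $\sigma^2$, is not uniformly consistent for $\mathcal K$ as $n\to\infty$. Changing the penalty or replacing CLS by the exact likelihood does not help.
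- Any estimator that uses the true neighborhood has a worst-case loss of at least $cr$. This remains true in the usual spatial regime, where $n=1$ and $p_1,p_2\to\infty$.

## 5 Kriging from a narrow window

We return to the loss $l$. If $p_1,p_2\ge2r+1$ and $n\ge 2d+4$, inequality (7) below gives $\mathbb E_f\,l(\widehat\theta,\theta)\le2\sigma^2d^2/n$ for CLS, uniformly on $\mathcal F_r$. On a narrower window, no method may have such a guarantee.

**Theorem 5.1.** *Let $q,j\ge1$ be integers with $p_1,p_2\le3q$ and $r\ge\sqrt5\,q+j$. For every $n\ge1$ and every estimator $\widehat\theta$,*
$$\sup_{f\in\mathcal F_r}\mathbb P_f\big[l(\widehat\theta,\theta)\ge c\,(5/4)^j\sigma^2\big]\ge\frac12 .$$

Since $3/\sqrt5>1.34$, the hypotheses are compatible with identifiability. For instance, a $6\times6$ window identifies the GMRFs of radius $5.5$, but their kriging weights cannot be estimated uniformly from it. If $p_1,p_2\le1.3\,r$ and $r$ is large, one can take $j$ proportional to $r$.

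## 6 Discussion

Planar GMRFs have no phase transition inside the parameter space. Nevertheless, a window does not behave like a torus uniformly over that space. On a large window the kriging weights are estimated at rate $1/n$, while the distribution they define is estimated only at rate $n^{-\Theta(1/r)}$.

These are worst-case statements, and they contradict no theorem of [Ver09, Ver10]. Our fields are very close to singular, and this is necessary: if $\widehat g\ge\eta>0$, then $\phi(u)\le(u-1)^2/u$ gives $\int\phi(\widehat g/g)\le l(\widehat\theta,\theta)/(\eta\sigma^2)$. Thus some restriction, such as an eigenvalue bound or a sum-of-squares assumption, is needed to obtain fast rates for the distribution.

Three questions remain open. We do not know the constant in the exponent. We have no upper bound that matches the factor $(p_1p_2)^{-1}$ when the window is much larger than $r$. Finally, the critical side for kriging is only located between about $1.34\,r$ and $2r+1$.

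## 7 Proofs

For positive definite Hermitian forms $Q,Q'$ on the same space, let $\lambda_i$ be the eigenvalues of $Q'$ relative to $Q$, and set $\Delta(Q,Q')^2=\sum_i(\lambda_i-1)^2$. This does not depend on the basis. Since $\phi(\lambda)\le(\lambda-1)^2$ for $\lambda\ge1/2$, Pinsker's inequality gives
$$\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})\le\tfrac12\sqrt n\,\Delta(Q_f,Q_{f'})\qquad\text{if }\Delta(Q_f,Q_{f'})\le\tfrac12. \tag{1}$$

A zero of a smooth nonnegative function is *round* if the Hessian there is positive definite. For a positive definite matrix $\Gamma$ and a fixed ball $B$ centered at $0$, polar coordinates give
$$\int_B\frac{d\xi/(4\pi^2)}{\epsilon+\frac12\xi^{\top}\Gamma\xi}=\frac{\log(1/\epsilon)}{2\pi\sqrt{\det\Gamma}}+O(1),\qquad\epsilon\to0. \tag{2}$$

### 7.1 Three lemmas

The first lemma allows us to ignore the filters that do not vanish at the zeros.

**Lemma 7.1.** *Let $F,F'\in V_r$ be nonnegative, with the same finite zero set $Z$, all zeros being round. Assume that every real even function on $Z$ extends to an element of $V_r$. Let $\mathcal A_Z$ be the space of filters vanishing on $Z$. There are $f_\kappa,f'_\kappa\in\mathcal F_r$ that converge to $F,F'$ as $\kappa\to\infty$ and satisfy*
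$$\Delta(Q_{f_\kappa},Q_{f'_\kappa})\longrightarrow\Delta\big(Q_F|_{\mathcal A_Z},Q_{F'}|_{\mathcal A_Z}\big).$$
*The limit is $0$ if $\mathcal A_Z=\{0\}$.*

*Proof.* For small $u\in V_r$, the function $F+u$ has a unique critical point near each $z\in Z$. It is a local minimum and depends smoothly on $u$. The critical values form an even function on $Z$, whose differential at $u=0$ is $u\mapsto u|_Z$. By assumption this differential is onto.

The implicit function theorem therefore gives, for large $\kappa$, an element $u_\kappa\in V_r$ such that $f_\kappa=F+u_\kappa$ has critical values
$$\epsilon_z=\exp\Big(-2\pi\kappa\sqrt{\det\nabla^2F(z)}\Big).$$
Moreover $u_\kappa$ is exponentially small in $\kappa$, and so is the distance from $z$ to the critical point $z_\kappa$.

For any $\eta>0$, on a small enough fixed ball around $z$ and for large $\kappa$, the ratio of $f_\kappa(\omega)$ to $\epsilon_z+\frac12(\omega-z_\kappa)^\top\nabla^2F(z)(\omega-z_\kappa)$ lies in $[1-\eta,1+\eta]$. Outside these balls, $f_\kappa$ is bounded away from zero. Hence $f_\kappa\in\mathcal F_r$, and by (2) the measure with density $1/(\kappa f_\kappa)$ converges weakly to the counting measure on $Z$.

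If $a\in\mathcal A_Z$, then $|a(\omega)|=O(|\omega-z_\kappa|+|z_\kappa-z|)$. The integral of $|a|/f_\kappa$ over a ball of radius $\rho$ around $z$ is thus $O(\rho)+o(1)$. It follows that $\int a\bar b/f_\kappa\to\int a\bar b/F$, a finite limit, for every $b\in\mathcal A$.

Complete a basis of $\mathcal A_Z$ into a basis of $\mathcal A$, and divide the added vectors by $\sqrt\kappa$. In this basis, $Q_{f_\kappa}$ converges to a block diagonal matrix with positive definite blocks $Q_F|_{\mathcal A_Z}$ and $b\mapsto\sum_{z\in Z}|b(z)|^2$. The same construction for $F'$ gives the same second block. ∎

We now introduce Robinson's form
$$\mathcal R(x,y,z)=x^2(x^2-y^2)(x^2-z^2)+y^2(y^2-x^2)(y^2-z^2)+z^2(z^2-x^2)(z^2-y^2).$$
By Schur's inequality it is nonnegative, and its projective zeros are the ten points obtained from $(1,1,1)$ and $(1,0,1)$ by signed permutations. They are round: in the chart $z=1$, the quadratic terms at these two points are $4(\xi_1^2-\xi_1\xi_2+\xi_2^2)$ and $8\xi_1^2+\xi_2^2$.

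No nonzero cubic vanishes at the ten points. Splitting by parity, it suffices to check this for $xyz$, which is clear, and for $x(\alpha x^2+\beta y^2+\gamma z^2)$, where vanishing forces $\alpha+\beta=\alpha+\gamma=\alpha+\beta+\gamma=0$.

The linear form $x+2z$ vanishes at none of the ten points. Hence
$$R(U_1,U_2)=\mathcal R\big(U_1,U_2,\tfrac14-\tfrac12U_1\big)$$
has a positive definite leading form. Its zero set $Z_0$ consists of ten round zeros in $[-\frac12,\frac12]^2$ and lies on no cubic.

Let $s\ge2$ be even and let $T_s$ be the Chebyshev polynomial of degree $s$. For $x\in\mathbb R^2$, set
$$M(x)=R\big(T_s(x_1),T_s(x_2)\big),\qquad w(x)=1+|x|^2 .$$
Then $M$ is a polynomial of degree $3s$ in $(x_1^2,x_2^2)$. Let $Y\subset(-1,1)^2$ be its zero set, and let $D(x)=\min(1,\mathrm{dist}(x,Y))$. For a polynomial $P$, let $\|P\|$ be the sum of the moduli of its coefficients.

**Lemma 7.2.** *The zeros of $M$ are round, and:*

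1. *$L^{-s}D^2w^{3s}\le M\le L^sw^{3s}$ on $\mathbb R^2$.*
2. *Every complex polynomial $P$ of total degree less than $4s$ satisfies $\|P\|\le L^s\max_Y|P|$.*

*Proof.* The set $\{|T_s|\le3/4\}$ is a union of $s$ intervals, each mapped bijectively onto $[-3/4,3/4]$. On these intervals $|T_s'|\ge s\sqrt{1-T_s^2}\ge1$. This proves roundness.

With $U=(T_s(x_1),T_s(x_2))$, it also gives $\mathrm{dist}(x,Y)\le\mathrm{dist}(U,Z_0)$ whenever the latter is at most $1/4$. Part 1 now follows from $L^{-s}w^s\le1+|U|^2\le L^sw^s$ and
$$c\min(1,\mathrm{dist}(U,Z_0))^2(1+|U|^2)^3\le R(U)\le L(1+|U|^2)^3 .$$

For part 2, comparing leading monomials shows that we can write
$$P(x)=\sum_{0\le i,j<s}x_1^ix_2^j\,P_{ij}\big(T_s(x_1),T_s(x_2)\big),\qquad\deg P_{ij}\le3 .$$
Fix $b\in Z_0$. The polynomial $\sum_{i,j}P_{ij}(b)x_1^ix_2^j$ agrees with $P$ on the $s\times s$ grid $\{T_s=b_1\}\times\{T_s=b_2\}\subset Y$. The one-dimensional Lagrange polynomials of this grid are $2^{s-1}T_s'(y)^{-1}\prod_{y'\ne y}(x-y')$, and have norm at most $4^s$. Thus $|P_{ij}(b)|\le s^216^s\max_Y|P|$.

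As $Z_0$ lies on no cubic, $\|P_{ij}\|\le L^s\max_Y|P|$. We conclude because the norm is submultiplicative and $\|T_s\|\le4^s$. ∎

The last lemma is a weighted inequality of Bernstein–Nikolskii type. We write $\xi/h=(\xi_1/h_1,\xi_2/h_2)$.

**Lemma 7.3.** *Let $N\ge1$ be an integer and $h_1,h_2\in(0,1]$. Let $a$ be a trigonometric polynomial whose frequencies satisfy $|k_j|\le N/h_j$. For $\omega\in\mathbb R^2$ and $\zeta\in\mathbb C^2$ with $|\zeta_j|\le h_j$,*
$$|a(\omega+\zeta)|\le\frac{L^N}{h_1h_2}\int_{[-\pi,\pi)^2}\frac{|a(\omega+\xi)|}{(1+|\xi/h|^2)^N}\,d\xi .$$

*Proof.* Let $\mathrm{sinc}\,u=\sin u/u$. The entire function $b(\xi)=a(\omega+\xi)\prod_j\mathrm{sinc}(\xi_j/h_j)^{2N+2}$ is integrable on $\mathbb R^2$, and its Fourier transform is supported in $\{|k_j|\le5N/h_j\}$. By Fourier inversion,
$$|b(\zeta)|\le LN^2e^{10N}(h_1h_2)^{-1}\int_{\mathbb R^2}|b(\xi)|\,d\xi .$$
We have $|\mathrm{sinc}\,u|\ge1/2$ for complex $|u|\le1$, and $\mathrm{sinc}^2u\le2/(1+u^2)$ for real $u$. For $\xi\in[-\pi,\pi)^2$ and $k\in\mathbb Z^2$, we also have $|\xi_j+2\pi k_j|\ge\max(|\xi_j|,|k_j|)$. Hence
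$$|b(\xi+2\pi k)|\le\frac{L^N|a(\omega+\xi)|}{(1+|\xi/h|^2)^N(1+k_1^2)(1+k_2^2)} .$$
Summing over $k$ gives the result. ∎

### 7.2 Proof of Theorem 3.1

Set $t=\lfloor r/7\rfloor\ge2$, $s=2t$ and $h_j=t/p_j\le1$. Let $H\ge16$ be a number to be chosen. For $\omega\in\mathbb T^2$, put
$$x_j=\frac{2H}{h_j}\sin\frac{\omega_j}2,\qquad F(\omega)=M(x)\,w(x)^t,\qquad F'(\omega)=M(x)\big(w(x)^t+6^t\big).$$
Both functions are polynomials of degree $7t\le r$ in $(\cos\omega_1,\cos\omega_2)$, so they belong to $V_r$. Their common zero set $Z$ is the preimage of $Y$, and their zeros are round.

**Step 1: Lemma 7.1 applies.** Fix $z\in Z$, with images $y\in Y$ and $b\in Z_0$. Choose a cubic $\ell$ that vanishes at every point of $Z_0$ except $b$. The roots of $T_s=b_j$ form $t$ pairs $\pm y'$, with $y'\neq0$. Consider
$$\ell\big(T_s(x_1),T_s(x_2)\big)\prod_{j=1,2}\Big[(\sin\omega_j+\sin z_j)\prod_{\substack{y'>0,\ T_s(y')=b_j\\ y'\ne|y_j|}}(x_j^2-y'^2)\Big].$$
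This trigonometric polynomial has total degree at most $5t$, and it vanishes at every point of $Z$ except $z$. Taking linear combinations and even parts gives the interpolation property.

**Step 2: the filters of $\mathcal A_Z$ do not see the origin.** We claim that if $a\in\mathcal A_Z$ and $Q_F(a)=1$, then outside $Z$
$$\frac{|a|^2}{F}\le\frac{L^t}{h_1h_2}\min\Big(1,\frac w{H^2}\Big)^t. \tag{3}$$

View $w$ as a periodic function of $\omega$. Lemma 7.2 gives
$$L^{-t}D^2w^{7t}\le F\le L^tw^{7t}.$$
Moreover $w(\omega+\xi)\le2\max(w(\omega),H^2)(1+|\xi/h|^2)$. Applying Lemma 7.3 to $a^2$ with $N=7t$, we get
$$|a(\omega+\zeta)|^2\le\frac{L^t}{h_1h_2}\max(w(\omega),H^2)^{7t},\qquad|\zeta_j|\le h_j. \tag{4}$$
If $|x|>H/4$, then $D=1$ and $w\ge H^2/16$, so (3) follows from (4) with $\zeta=0$.

For the other points, write $a(\omega)=A(x)$, where $\omega_j=2\arcsin(h_jx_j/(2H))$. The function $A$ is holomorphic on the polydisc $\|x\|_\infty\le H/2$, on which $|\omega_j|\le h_j$. By (4) at the origin, it is bounded there by $B$, where $B^2=L^tH^{14t}/(h_1h_2)$.

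Let $P$ be the Taylor polynomial of $A$ of total degree $8t-1$. Cauchy's estimates along complex lines give
$$|A(x)-P(x)|\le2B\,(2\|x\|_\infty/H)^{8t},\qquad\|x\|_\infty\le H/4 .$$
Since $A$ vanishes on $Y$ and $8t=4s$, Lemma 7.2 yields $\|P\|\le L^tBH^{-8t}$. Therefore, for complex $x$ with $\|x\|_\infty\le H/4$,
$$|A(x)|\le L^tBH^{-8t}\max(1,\|x\|_\infty)^{8t}.$$
By Cauchy's estimates again, the gradient of $A$ is at most $L^tBH^{-8t}$ on $[-2,2]^2$. Using once more that $A$ vanishes on $Y$, we obtain for real $|x|\le H/4$
$$|A(x)|^2\le L^tB^2H^{-16t}D^2w^{8t}\le\frac{L^t}{h_1h_2}H^{-2t}D^2w^{8t}.$$
Dividing by the lower bound on $F$ proves (3).

**Step 3: the window laws are close.** Let $(a_i)$ be a basis of $\mathcal A_Z$ that is orthonormal for $Q_F$ and diagonalizes $Q_{F'}$, with eigenvalues $\lambda_i\le1$. The sum $\sum_i|a_i(\omega)|^2$ is the maximum of $|a(\omega)|^2$ over the unit sphere, so it obeys (3). Also $0\le1-F/F'\le6^tw^{-t}$. Hence
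$$\Delta\big(Q_F|_{\mathcal A_Z},Q_{F'}|_{\mathcal A_Z}\big)\le\sum_i(1-\lambda_i)=\int\frac{\sum_i|a_i|^2}F\Big(1-\frac F{F'}\Big)\le\frac{L^t}{h_1h_2}\int\max(w,H^2)^{-t}.$$
Since $w\ge(2H/\pi)^2|\omega/h|^2$ and $t\ge2$, the right side is at most
$$L^tH^{-2t}\int_{\mathbb R^2}\max(1,|u|)^{-2t}\,du\le(L_1/H)^{2t}.$$
Take $H=\max(16,2L_1)\,n^{1/(4t)}$, so that this is at most $1/(16\sqrt n)$. By Lemma 7.1 and (1), $\mathrm{TV}(\mathbb P_{f_\kappa},\mathbb P_{f'_\kappa})\le1/3$ for large $\kappa$.

**Step 4: the fields are far apart.** Minimizing pointwise in $\widehat f$ gives
$$\mathcal K(f_\kappa,\widehat f)+\mathcal K(f'_\kappa,\widehat f)\ge\frac12\int\log\frac{(f_\kappa+f'_\kappa)^2}{4f_\kappa f'_\kappa}.$$
The integrand is nonnegative. The set $\{\|x\|_\infty\le1\}$ has measure at least $h_1h_2/(\pi H)^2$, and $F'/F\ge1+2^t$ almost everywhere on it. By Fatou's lemma, for large $\kappa$ the right side is at least
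$$c\,\frac{t\,h_1h_2}{H^2}\ge c\,\frac{r^3}{p_1p_2}\,n^{-1/(2t)} .$$
The two losses cannot both be smaller than half of this bound. One of them therefore reaches that level with probability at least $(1-1/3)/2$ under the corresponding law. ∎

### 7.3 Proof of Theorem 4.1

Set $s=2\lfloor r/6\rfloor$, so that $r/6\le s\le r/3$. For $v\in\mathbb R^2$ near $0$, let
$$M_v(x)=R\big(T_s(x_1)-v_1,\,T_s(x_2)-v_2\big).$$
Its zero set $Y_v\subset(-1,1)^2$ consists of round zeros that depend smoothly on $v$. For small $\delta>0$, put $x_j=2\delta^{-1}\sin(\omega_j/2)$ and
$$f_{v,\delta}(\omega)=\delta^{6s}\big[M_v(x)+\exp(-\delta^{-2s-1})\big]\in\mathcal F_r .$$
As $\delta\to0$, this converges to an element $f_*\in V_r$ determined by the leading form of $R$. It does not depend on $v$, and
$$L^{-s}|\omega|^{6s}\le f_*(\omega)\le L^s|\omega|^{6s}. \tag{5}$$

In Steps 1 and 3, the symbols $O$ and $o$ refer to $\delta\to0$ with everything else fixed. Let $B_\delta=\{\omega:\|x\|_\infty\le1\}$. Outside $B_\delta$, we have $|\omega|\ge\delta$ and $1/f_{v,\delta}=O(|\omega|^{-6s})$. Inside, (2) and a change of variables give, for every continuous $\psi$,
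$$\delta^{8s-1}\int_{B_\delta}\frac{\psi(\omega/\delta)}{f_{v,\delta}}\longrightarrow\nu_v(\psi):=\sum_{y\in Y_v}\frac{\psi(y)}{2\pi\sqrt{\det\nabla^2M_v(y)}}. \tag{6}$$

**Step 1: the window does not locate the zeros.** Choose a basis $(a_i)$ of $\mathcal A$ adapted to the order of vanishing at the origin. Thus $a_i$ has order $e_i$, and the lowest-order Taylor forms $P_i$ are linearly independent. Call $i$ *low* if $e_i<4s$, and *high* otherwise. Set $b_i=\delta^{4s-1/2-e_i}a_i$ for low $i$, and $b_i=a_i$ for high $i$.

For low $i$, we have $|b_i|^2=O(\delta|\omega|^{8s-2})$ outside $B_\delta$, so the integral of $|b_i|^2/f_{v,\delta}$ outside $B_\delta$ is $O(\delta)$. For high $i$, the integral over $B_\delta$ is $O(\delta)$ by (6).

By (6), dominated convergence and the Cauchy–Schwarz inequality, the matrix of $Q_{f_{v,\delta}}$ in the basis $(b_i)$ converges to a block diagonal matrix. The high block is $(\int a_i\bar a_j/f_*)$, which is positive definite and does not depend on $v$. The low block is $(\nu_v(P_i\bar P_j))$, which is continuous in $v$ and positive definite at $v=0$ by Lemma 7.2.

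By (1), for each $\eta>0$ there is a neighborhood $\mathcal U$ of $0$ such that
$$\limsup_{\delta\to0}\mathrm{TV}(\mathbb P_{f_{v,\delta}},\mathbb P_{f_{0,\delta}})<\eta\qquad\text{for all }v\in\mathcal U .$$

**Step 2: the cost of a zero of higher order.** Let $r'\ge r$ and $h=s/r'\le1$. We claim that every nonnegative $\psi\in V_{r'}$ vanishing at the origin to order at least $7s$ satisfies $\mathcal K(f_*,\psi)\ge c_0sh^2$.

We may assume $\mathcal K(f_*,\psi)\le sh^2$. Apply Lemma 7.3 with $N=3s+2$, together with (5) and the inequality $u\le2+2\phi(u)$. For $|\zeta_j|\le h$, this gives
$$|\psi(\zeta)|\le L^sh^{6s-2}\int\frac{2+2\phi(\psi/f_*)}{(1+|\omega|^2/h^2)^2}\le L^sh^{6s}.$$
By the Schwarz lemma, $\psi(\omega)\le L^sh^{6s}(|\omega|/h)^{7s}$ for $|\omega|\le h$. Hence $\psi/f_*\le(L|\omega|/h)^s$, which is at most $e^{-s}$ on a disc of radius $ch$. On that disc $\phi(\psi/f_*)\ge s-1\ge s/2$, and the claim follows.

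We fix the constant of the theorem so that $c\,r^3<c_0s^3$.

**Step 3: one polynomial cannot fit many values of $v$.** Follow one zero $y(v)\in Y_v$. The map $v\mapsto y(v)$ is a local diffeomorphism. Let $J_0$ be the dimension of the space of polynomials of degree at most $8s-2$, and let $J>J_0$. For a generic choice of $v_1,\dots,v_J\in\mathcal U$, no nonzero polynomial in this space vanishes at $J_0$ of the points $y(v_i)$.

Say that a nonnegative $\widehat f\in V_{\bar r}$ *fits* $v$ if $\mathcal K(f_{v,\delta},\widehat f)<c\,r^3/\widehat r^{\,2}$. We claim that for small $\delta$, no such $\widehat f$ fits $J_0$ of the $v_i$.

Suppose otherwise. Since $\widehat r$ takes finitely many values, there is a sequence $\delta\to0$ and polynomials $\psi_\delta$, with a common radius $\widehat r=r'$, that fit the same $J_0$ values. For these values, $\int\psi_\delta/f_{v,\delta}$ is bounded, because $u\le2+2\phi(u)$. Hence $\int\psi_\delta$ is bounded, and along a subsequence $\psi_\delta\to\psi\in V_{r'}$. Fatou's lemma gives $\mathcal K(f_*,\psi)\le c\,r^3/r'^2$. By Step 2, $\psi$ has a nonzero Taylor coefficient of degree at most $7s-1\le8s-2$.

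Let $\beta_\delta$ be the norm of the Taylor polynomial of degree $8s-2$ of $\xi\mapsto\psi_\delta(\delta\xi)$. Then $\delta^{8s-2}=O(\beta_\delta)$, whereas the Taylor remainder is $O(\delta^{8s-1})$ on compact sets. Along a further subsequence, $\psi_\delta(\delta\xi)/\beta_\delta$ thus converges locally uniformly to a nonzero polynomial $P\ge0$ of degree at most $8s-2$.

One of the $J_0$ fitted values has $P(y(v))>0$. For this value, (6) gives
$$\int\psi_\delta/f_{v,\delta}\ge\beta_\delta\,\delta^{-(8s-1)}\big(\nu_v(P)+o(1)\big)\longrightarrow\infty ,$$
a contradiction.

**Conclusion.** By Steps 1 and 3, for small $\delta$,
$$\frac1J\sum_{i=1}^J\mathbb P_{f_{v_i,\delta}}[\widehat f\text{ fits }v_i]\le\eta+\frac1J\sum_{i=1}^J\mathbb P_{f_{0,\delta}}[\widehat f\text{ fits }v_i]\le\eta+\frac{J_0}J .$$
The right side can be made arbitrarily small. ∎

### 7.4 Proof of Theorem 5.1

With $u=\cos\omega_1$ and $v=\cos\omega_2$, define
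$$G=9(u-v)^2+16uv(2+u+v)=(3u+3v+2uv)^2-4uv(1-u)(1-v).$$
Both expressions expand to $9u^2+14uv+9v^2+16uv(u+v)$, so $G\in V_{\sqrt5}$. This is Reznick's sextic $M_{1/2}$ [Rez07, (1.8)] in the variables $\tan(\omega_j/2)$, with denominators cleared.

The first expression is nonnegative when $uv\ge0$, and the second when $uv\le0$. They show that $G$ vanishes exactly when $(u,v)$ is $(0,0)$, $(-1,-1)$, $(-\frac35,1)$ or $(1,-\frac35)$. This gives nine points of $\mathbb T^2$. They are round, since the quadratic terms are $9\xi_1^2\pm14\xi_1\xi_2+9\xi_2^2$, $8|\xi|^2$ and $16\xi_1^2+\frac{48}{25}\xi_2^2$, up to exchanging the coordinates.

No nonzero filter of a $3\times3$ window vanishes at the nine points. To see this, center the window and split the filter by parity in each variable.

- The component $\sin\omega_1\sin\omega_2$ does not vanish when $(u,v)=(0,0)$.
- For $\sin\omega_1(\alpha+\beta v)$, the values $(0,0)$ and $(-\frac35,1)$ force $\alpha=\beta=0$. The component that is odd in $\omega_2$ only is treated in the same way.
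- For $\alpha+\beta u+\gamma v+\lambda uv$, the four values give $\alpha=0$, $\lambda=\beta+\gamma$, $\gamma=3\beta$ and $\beta=3\gamma$. All coefficients vanish.

Let $Z$ be the zero set of $G(q\omega)$, which has $9q^2$ points. A filter of a $3q\times3q$ window can be written $\sum_{k\in\{0,\dots,q-1\}^2}e^{ik\cdot\omega}a_k(q\omega)$, where the $a_k$ are $3\times3$ filters. If it vanishes on $Z$, the discrete Fourier transform on each fiber of $\omega\mapsto q\omega$ shows that every $a_k$ vanishes at the nine points. The filter is then zero. In particular, $\mathcal A_Z=\{0\}$.

Counting dimensions, every function on $Z$ is the restriction of a $3q\times3q$ filter. After centering this window, its frequencies have norm at most $3q/\sqrt2\le r$. Taking real and even parts gives the interpolation property of Lemma 7.1. That lemma thus applies to
$$F_\pm(\omega)=G(q\omega)\,(2\pm\cos\omega_1)^j\in V_r .$$
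With (1), it provides pairs in $\mathcal F_r$ that converge to $(F_+,F_-)$ and whose laws have total variation distance tending to $0$.

It remains to separate $g_\pm=F_\pm/\int F_\pm$. Write $l_\pm=\int|\widehat g-g_\pm|^2/g_\pm$. We have $\int G=9$, and the average of $G$ over $\omega_2$ is $9u^2+8u+\frac92\in[2,22]$. Hence $\int F_\pm\ge\frac23(5/2)^j$ and $\int\min(F_+,F_-)\le9\cdot2^j$, so that $\int\min(g_+,g_-)<14\,(4/5)^j$. Since $\int\widehat g=1$, the Cauchy–Schwarz inequality gives
$$l_++l_-+2=\int|\widehat g|^2\Big(\frac1{g_+}+\frac1{g_-}\Big)\ge\frac1{\int\min(g_+,g_-)}>\frac{(5/4)^j}{14}.$$

To cover small $j$, suppose for instance that $\int F_+\le\int F_-$. On $\{\cos\omega_1\ge\frac12\}$ we have $g_-\le\frac35g_+$, and this set has $g_+$-mass at least $1/33$. Therefore
$$\sqrt{l_+}+\sqrt{l_-}\ge\int|g_+-g_-|>1/100 .$$

The two strict inequalities persist for the approximating pairs. Together they give $\max(l_+,l_-)\ge c\,(5/4)^j$ for every $\widehat g$. The two-point argument of Section 7.2, with total variation tending to $0$, concludes the proof. ∎

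### 7.5 Proof of Theorem 3.2

The regression at $z$ has a Gaussian design and an independent noise of variance $\sigma^2$. The constrained fit is the projection of the unconstrained one, in the empirical norm, onto a convex set containing $\theta$. Given the design, its squared empirical error therefore has mean at most $\sigma^2d/n$.

Let $W$ be the whitened Gram matrix, a standard Wishart matrix with $n$ degrees of freedom. The loss $l$ is at most $n\,\mathrm{tr}(W^{-1})$ times the squared empirical error, and $\mathbb E\,\mathrm{tr}(W^{-1})=d/(n-d-1)$. Thus
$$\mathbb E_f\int\frac{(\widehat g-g)^2}g\le\frac{d^2}{n-d-1}\le\frac{2d^2}n. \tag{7}$$

Set $\widetilde g=\widehat g^{\,2}/(\widehat g+\tau)$. The variable $\widehat\sigma^2$ is independent of $\widehat g$, with $\mathbb E[\sigma^2/\widehat\sigma^2]=1$ and $\mathbb E\log(\widehat\sigma^2/\sigma^2)\le2/(n-d-2)$. The last term of $\widetilde f$ adds $1/(n-2)$ to $\mathbb E\int\widetilde f/f$, and it decreases $-\log\widetilde f$. Hence
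$$2\,\mathbb E_f\,\mathcal K(f,\widetilde f)\le\mathbb E_f\int\phi(\widetilde g/g)+\frac6n .$$
Next,
$$\frac{\widetilde g}g-1=\frac{(\widehat g-g)^2}{g(\widehat g+\tau)}+\frac{\widehat g-g-\tau}{\widehat g+\tau},\qquad\log\frac g{\widetilde g}\le\frac{g-\widehat g-\tau}{\widehat g+\tau}+2\log\Big(1+\frac\tau{\widehat g}\Big).$$
Let $\beta=1/(3r)$. Adding these relations and using $\log(1+u)\le u^\beta/\beta$, we get
$$\phi(\widetilde g/g)\le\frac{(\widehat g-g)^2}{\tau g}+6r\,\tau^\beta\,\widehat g^{\,-\beta}.$$

The Turán–Nazarov inequality [Naz93] states that a univariate trigonometric polynomial $\psi$ of degree at most $r$ satisfies $\sup|\psi|\le(L/|E|)^{2r}\sup_E|\psi|$, for every subset $E$ of the circle of positive measure $|E|$. So the set where $(\sup|\psi|/|\psi|)^\beta\ge y$ has measure at most $Ly^{-3/2}$.

Consequently, for $\psi\ge0$, the mean of $\psi^{-\beta}$ is at most $L$ times the mean of $\psi$ raised to the power $-\beta$. Applying this in $\omega_1$ and then in $\omega_2$ gives $\int\widehat g^{\,-\beta}\le L$, because $\int\widehat g=1$. With (7), we obtain
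$$2\,\mathbb E_f\,\mathcal K(f,\widetilde f)\le\frac{2d^2}{n\tau}+L\,r\,\tau^\beta+\frac6n .$$
The choice of $\tau$ gives the result, since $d^{2/(3r)}\le L$. ∎

### 7.6 Proof of Proposition 2.1

Let $\widehat Q$ be the empirical covariance form and let $\epsilon=L\sqrt{p_1p_2/n}\le1/2$. By the standard bound on the singular values of a Gaussian matrix [Vsh18, Thm. 4.6.1], with probability at least $0.9$,
$$(1-\epsilon)Q_f<\widehat Q<(1+\epsilon)Q_f .$$
Fix a countable dense subset of the class. Let $\widehat f$ be its first element that satisfies the same inequalities, and let $\widehat f=1$ if there is none. On the event above such an element exists, and each of $Q_f,Q_{\widehat f}$ is at most $1+4\epsilon$ times the other.

In the first case, write $\widehat f=\sum_j|a_j|^2$. Then
$$\int\widehat f/f=\sum_jQ_f(a_j)\le(1+4\epsilon)\sum_jQ_{\widehat f}(a_j)=1+4\epsilon .$$
Likewise $\int f/\widehat f\le1+4\epsilon$. Since $\phi(u)\le u+1/u-2$, we get $\mathcal K(f,\widehat f)\le4\epsilon$.

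On a torus, we use the toroidal covariance forms instead. The divergence per node is the average of $\phi(\lambda_i)/2$ over their relative eigenvalues, which is at most $L\epsilon^2$. ∎
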